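# The Cost of Optimization with Known Linkage: A Width Theory for Epistatic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based genetic algorithms learn linkage in the expectation that it makes a problem easy. This paper asks how easy a problem is once its linkage, given as the epistatic graph of Yu, Chang, and Chen, is known exactly. The answer is obtained for every graph. For problems on $\ell$ loci without weak epistasis whose epistatic graph is $G$, the optimal number of function evaluations lies between $2^{w(G)}/(12\ell^2)$ and $\ell\,2^{w(G)}$. The width $w(G)$ is computable in polynomial time and equals the $\infty$-admissibility of the graph of mutually epistatic pairs. Hence, with the graph known, global optima are probably approximately correct (PAC) learnable if and only if the width is $O(\log\ell)$. The paper also characterizes the graphs that occur as epistatic graphs. Finally, it determines the cost under any limit on the number of generations, up to polynomial factors and a constant factor in the exponent.

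## 1 Introduction

The design of model-based genetic algorithms (MBGAs) divides optimization into finding the linkage and exploiting it [1]. Yu, Chang, and Chen [2] formalized linkage as the *epistatic graph* (EG). It has an edge from locus $u$ to locus $v$ when some fittest chromosome among those that are wrong at $u$ is also wrong at $v$. For problems without weak epistasis, they showed that a known EG lets one find the global optimum by enumerating the strongly connected components (SCCs) in topological order. Polynomially many evaluations therefore suffice when the SCCs have logarithmic size. They gave no lower bound.

Several other lines of work relate structure to cost. Gray-box optimization [3] and dynamic programming over graphs of small treewidth [4] exploit a known additive decomposition of the fitness. The works in [5, 6] bound the evaluations needed to discover such a decomposition. The work in [7] analyzes local search on conditionally-smooth landscapes, which are close to problems with acyclic EGs. Black-box complexity was introduced in [8], and a parallel version was studied in [9].

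These results do not tell us what a known EG is worth. The EG records only which alleles occur in certain constrained optima, and it implies no additive decomposition. This paper therefore asks: *for a given graph $G$, how many evaluations are needed to optimize a problem whose EG is known to be $G$?* The contributions are the following.

1. We show that a directed graph is an EG exactly when every edge on a cycle is accompanied by its reverse.
2. We define the epistatic width $w$ and its $r$-generation version $w_r$, and prove three results about them.
   - The separator blanket theorem recovers an allele by enumerating any set that cuts its locus off from the other unsolved loci.
   - The epistatic width theorem shows that the cost is $2^{w(G)}$ up to polynomial factors, for every EG $G$.
   - The generation trade-off theorem places the cost of finishing in $r$ generations between $(4/3)^{w_r}$ and $2^{w_r}$, up to polynomial factors. It also covers linkage models of problems with weak epistasis.
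3. We obtain a necessary and sufficient condition for PAC learnability with a known EG.

The width can be 2 while the largest SCC has size $\ell$, so the gain over the bound in [2] can be exponential. For undirected graphs, the parameter is not new: it is the $\infty$-admissibility studied by Richerby and Thilikos [10], Dvořák [11], and Weißauer [12]. We know of no earlier connection between it and the cost of optimization.

Section 2 recalls the framework and characterizes EGs. Section 3 defines the width and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Epistatic Graphs and Their Properties

This section recalls the definitions of [2] and restates the absence of weak epistasis as a local property of the fitness.

### 2.1 Basic Notation

Let $V$ be a set of $\ell\ge2$ loci. A *problem* is a fitness function $f:\{0,1\}^V\to\mathbb R$ to be maximized.

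**Assumption 1.** Every problem has exactly one global optimum, denoted by $g$.

A chromosome $x$ is *correct* at $v$ if $x[v]=g[v]$, and *wrong* at $v$ otherwise. Its *error set* $D(x)$ is the set of loci where it is wrong. For $S\subseteq V$, let $[x]_S$ be the set of the $2^{|S|}$ chromosomes that agree with $x$ outside $S$.

An *assignment* $A$ prescribes alleles on a set of loci $\mathcal C(A)$. The *constrained optima* $\Psi_A$ are the fittest chromosomes that obey $A$, and $\Psi_A[v]$ is the set of their alleles at $v$.

**Definition 1** (Epistasis and the EG [2]).

- A nonempty set $S\subseteq V-\{v\}$ is **epistatic** to $v$, written $S\Rightarrow v$, if for each $s\in S$ there is an assignment $A$ with $\mathcal C(A)=S$ such that dropping $s$ from $A$ changes $\Psi_A[v]$.
- An epistasis $S\Rightarrow v$ is **weak** if $|S|\ge2$ and no proper subset of $S$ is epistatic to $v$.
- The **EG** is the directed graph on $V$ with an edge $(u,v)$ whenever $\{u\}\Rightarrow v$.

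Let $\Phi(u)$ be the family of error sets of the fittest chromosomes among those wrong at $u$. For $v\ne u$, the pair $(u,v)$ is an edge exactly when $v$ lies in some member of $\Phi(u)$. The edge is *strict* if $v$ lies in every member. The *marked EG* is the EG together with the information of which edges are strict.

**Definition 2** (Cost). A **generation** is a batch of evaluations chosen on the basis of the earlier batches. For a class $\mathcal F$ of problems, $Q_r(\mathcal F)$ is the least $q$ such that some randomized algorithm, using at most $q$ evaluations in at most $r$ generations, outputs $g$ with probability at least $2/3$ on every problem in $\mathcal F$. Let $Q(\mathcal F)=\min_{r\ge1} Q_r(\mathcal F)$.

The algorithm may depend on $\mathcal F$ and sees exact fitness values. We may assume that it respects its budgets whatever answers it receives.

### 2.2 Valid Models

**Definition 3.** A **model** is a loopless directed graph $M$ on $V$. Let $N[v]$ consist of $v$ and its in-neighbors in $M$.

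- $M$ is **valid** for $f$ if, for every epistasis $S\Rightarrow v$, the set $S$ contains an in-neighbor of $v$.
- $M$ is **reciprocal** if the reverse of every edge is an edge.
- If $x$ is wrong at $v$, a **repair** of $x$ at $v$ is a chromosome in $[x]_{N[v]}$ that is correct at $v$ and strictly fitter than $x$.

**Proposition 1.**

(a) *A problem has no weak epistasis if and only if its EG is valid for it.*

(b) *$M$ is valid for $f$ if and only if every chromosome has a repair at every locus where it is wrong.*

*Proof.* (a) Without weak epistasis, a minimal epistatic subset of an epistatic set is a singleton, so the EG is valid. Conversely, if the EG is valid, every epistatic set contains an epistatic singleton, so no epistasis is weak.

(b) Let $M$ be valid, and let $x$ be wrong at $v$. Let $A$ be the restriction of $x$ to $V-N[v]$. Suppose that some member of $\Psi_A$ is wrong at $v$. As in [2, Proposition 7], take a minimal $A'\subseteq A$ with this property. It is nonempty, and dropping any of its loci changes $\Psi_{A'}[v]$. Thus $\mathcal C(A')\Rightarrow v$, which contradicts validity. So all fittest members of $[x]_{N[v]}$ are correct at $v$, and any of them is a repair.

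Conversely, suppose that repairs exist. If $\mathcal C(A)$ is disjoint from $N[v]$, a repair at $v$ preserves $A$, so $\Psi_A[v]=\{g[v]\}$. Hence no set disjoint from $N[v]$ is epistatic to $v$. ∎

In our constructions, we name a chromosome $g$ and exhibit repairs with respect to it. Every other chromosome then has a fitter one, so $g$ is automatically the unique global optimum.

Let $\mathcal V(M)$ be the class of problems for which $M$ is valid. Let $\mathcal E(G)$ be the class of problems without weak epistasis whose EG is $G$. By Proposition 1(a), $\mathcal E(G)\subseteq\mathcal V(G)$. The class $\mathcal V(M)$ also allows weak epistases and superfluous edges in the model.

### 2.3 Which Graphs Are Epistatic Graphs

**Proposition 2.** *Let $C$ be an SCC of an EG $G$, let $u\in C$, and let $Y\in\Phi(u)$. Then $Y\in\Phi(v)$ for every $v\in Y\cap C$. In particular, the induced subgraph $G[C]$ is reciprocal.*

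*Proof.* Let $\mu(u)$ be the highest fitness of a chromosome wrong at $u$. An edge $(u,v)$ implies $\mu(u)\le\mu(v)$, so $\mu$ is constant on $C$. The chromosome with error set $Y$ is therefore wrong at $v$ and has fitness $\mu(v)$. This proves the first claim. Since $u\in Y$, the second follows. ∎

Throughout the paper, $C_1,\dots,C_m$ are the SCCs in topological order, so no edge leads from a later SCC to an earlier one.

**Theorem 3** (Realization Theorem). *A model $G$ is the EG of some problem if and only if each $G[C_j]$ is reciprocal. In that case, every $f\in\mathcal V(G)$ can be turned into a member of $\mathcal E(G)$ with the same optimum by changing only the fitness of chromosomes with at most two errors.*

*Proof.* Necessity is Proposition 2. For the rest, take $f\in\mathcal V(G)$; OneMax is always such a problem. Let $K$ exceed all values of $f$. Raise the fitness of $g$ to $K+m+1$. For every $u\in C_j$, raise to $K+j$ the fitness at the error set $\{u\}$ and at each error set $\{u,v\}$ for which $(u,v)$ is an edge. This is consistent because two opposite edges lie in the same SCC.

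Chromosomes that were not raised keep their repairs. The optimum repairs $\{u\}$ at $u$, and it repairs $\{u,v\}$ at $v$. It also repairs $\{u,v\}$ at $u$ if $v\in C_j$, by reciprocity. If $v$ lies in a later SCC, then $\{v\}$ is a repair at $u$. Hence $G$ remains valid.

By reciprocity again, $\Phi(u)$ consists exactly of $\{u\}$ and the sets $\{u,v\}$ for edges $(u,v)$. Thus the EG is $G$, and Proposition 1(a) excludes weak epistasis. ∎

In particular, every connected undirected graph occurs as an SCC. The next section shows that the shape of an SCC matters as well as its size.

## 3 Blankets and Epistatic Width

Suppose that the optimal alleles are known outside a set $X$ of unsolved loci. This section bounds the enumeration needed to solve one more locus.

### 3.1 Blankets

**Definition 4.** Let $v\in X\subseteq V$. An **$X$-blanket** of $v$ in a model $M$ is a set $B\ni v$ such that every directed path from $X-\{v\}$ to $v$ meets $B-\{v\}$. The minimum size of such a set is $b_X(v)$.

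A path may meet the blanket at its starting locus, so both $X$ and $N[v]$ are blankets. Enlarging $X$ cannot decrease $b_X(v)$.

By Menger's theorem [13], $b_X(v)-1$ is the maximum number of directed paths from $X-\{v\}$ to $v$ that pairwise share only $v$. We call such a family a *fan*. After shortening, its paths meet $X$ only at their ends. A minimum blanket can be found by one maximum-flow computation.

The epistasis blanket theorem of [2] uses the first two tiers of in-neighbors. The next theorem develops that idea so that the blanket may lie at any distance.

**Theorem 4** (Separator Blanket Theorem). *Let $M$ be valid for $f$, let $B$ be an $X$-blanket of $v$, and let $x$ be correct outside $X$. Then every fittest member of $[x]_B$ is correct at $v$.*

*Proof.* Let $S$ be the set of loci, including $v$, that have a directed path to $v$ avoiding $B-\{v\}$. Then $S\cap X=\{v\}$, and $N[s]\subseteq S\cup B$ for every $s\in S$.

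Let $z$ be any fittest member of $[x]_{S\cup B}$. A repair of $z$ at a locus of $S$ would stay in $[x]_{S\cup B}$. Hence $z$ is correct on $S$. Since $x$ is correct on $S-\{v\}$ and $v\in B$, we have $z\in[x]_B$.

The sets $[x]_B$ and $[x]_{S\cup B}$ therefore have the same fittest members, and all of them are correct at $v$. ∎

### 3.2 Epistatic Width

**Definition 5.** The **peeling** of $M$ with threshold $k$ is the sequence
$$X_0=V,\qquad X_{i+1}=\{v\in X_i: b_{X_i}(v)>k\}.$$
The **$r$-generation width** $w_r(M)$ is the least $k$ for which $X_r=\emptyset$. The **epistatic width** is $w(M)=\min_r w_r(M)$.

A peeling stabilizes within $\ell$ steps, so $w_r=w$ for $r\ge\ell$. All these widths are computable in polynomial time.

**Proposition 5.** *For every model $M$,*
$$w(M)=\max_{\emptyset\ne X\subseteq V}\ \min_{v\in X}b_X(v)=\max_j w(M[C_j]).$$

*Proof.* Suppose that $X$ is nonempty and $b_X(v)>k$ for all $v\in X$. By monotonicity and induction, $X\subseteq X_i$ throughout the peeling with threshold $k$. Conversely, a peeling that never becomes empty stabilizes at such a set. This proves the first equality.

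If $X\subseteq C_j$, every path between loci of $X$ stays in $C_j$, so $b_X$ is the same in $M$ and in $M[C_j]$. For an arbitrary $X$, let $C_j$ be the first SCC that meets it. A path from $X$ to a locus $v\in X\cap C_j$ must start in $X\cap C_j$, so $b_X(v)=b_{X\cap C_j}(v)$. The maximum is therefore attained inside one SCC. ∎

For an EG $G$, let $G^{\leftrightarrow}$ be the undirected graph of mutually epistatic pairs. By Proposition 2, its components are the SCCs of $G$. For an undirected graph, the middle expression in Proposition 5 is the $\infty$-admissibility, in the convention of [12] that counts the trivial path in a fan. Hence
$$w(G)=\operatorname{adm}_\infty(G^{\leftrightarrow}).$$

Let $k_{SCC}$ be the largest size of an SCC and $k_{in}$ the maximum in-degree. Then $w_1=k_{in}+1$ and
$$w\le\min(k_{SCC},\,k_{in}+1).$$
The decomposition difficulty of [2] is the maximum of the same two numbers. Table 1 shows that the width can be far smaller than both.

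**Table 1.** Widths of some EGs. The first four rows are EGs of test problems in [2]. The last three are reciprocal graphs, which are EGs by Theorem 3.

| EG | $k_{SCC}$ | $w_1=k_{in}+1$ | $w_r$ for $r\ge2$ |
|---|---|---|---|
| OneMax | 1 | 1 | 1 |
| CTrap, CNiah | 4 | 4 | 4 |
| LeadingOnes | 1 | $\ell$ | $\lceil\ell/r\rceil$ |
| LeadingTraps | 4 | $\ell$ | $4\lceil\ell/(4r)\rceil$ |
| Cycle | $\ell$ | 3 | 3 |
| Star | $\ell$ | $\ell$ | 2 |
| $K_n$ with every edge subdivided once, $n\ge3$ | $\ell=n(n+1)/2$ | $n$ | $n$ |

In the last row, the lower bound comes from taking $X$ to be the $n$ original vertices. No two of them are adjacent, but each has a fan from all the others.

### 3.3 Problems of Small Width Can Be Solved with Few Evaluations

**Algorithm 1.** Blanket Enumeration (BE)

*Input:* a model $M$ and a number of generations $r$. *Output:* a chromosome.

1. Compute the peeling $X_0,\dots,X_r$ with threshold $w_r(M)$. Choose any chromosome $x$.
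2. For $i=0,\dots,r-1$:
   - For each $v\in X_i-X_{i+1}$, find a minimum $X_i$-blanket $B_v$.
   - Evaluate all the sets $[x]_{B_v}$ as one generation.
   - Simultaneously for all these $v$, set $x[v]$ to the allele at $v$ of a fittest member of $[x]_{B_v}$.
3. Return $x$.

**Theorem 6.** *If $M$ is valid for $f$, then BE returns $g$ after at most $\ell\,2^{w_r(M)}$ evaluations in at most $r$ generations.*

*Proof.* By induction and Theorem 4, $x$ is correct outside $X_i$ after $i$ generations, and $X_r=\emptyset$. Each locus is handled once, with a blanket of size at most $w_r(M)$. ∎

BE is deterministic and uses only comparisons of fitness values.

## 4 The Epistatic Width Is Necessary

This section constructs hard problems on every graph. For a complete graph, the needle in a haystack suffices [8]. In a sparse graph, validity forces a fitter chromosome to exist near every nonoptimal one, and these repairs may reveal the optimum. We conceal them by letting errors travel along the paths of a fan while their parity is preserved.

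### 4.1 Lock Problems

Fix a model $M$ and $r\ge1$, and let $k=w_r(M)$. The construction has a *general version*, for which we set $\theta=3/4$. If $M$ is reciprocal, it also has a *reciprocal version*, for which we set $\theta=1/2$.

**Levels and fans.** Take the peeling with threshold $k-1$, so that $X_r\ne\emptyset$. The *level* of $v$ is the largest $i\le r$ with $v\in X_i$.

If $v$ has level $i\ge1$, then $b_{X_{i-1}}(v)\ge k$. Fix a fan $F_v$ of exactly $k-1$ directed paths
$$P=(p_t,p_{t-1},\dots,p_1,v),\qquad p_t\in X_{i-1},\quad p_1,\dots,p_{t-1}\notin X_{i-1}.$$
The length $t\ge1$ depends on the path, and the loci *on* $P$ are $p_1,\dots,p_t$. If $v$ has level 0, let $F_v$ be empty. Fans of different loci may overlap arbitrarily. Note that $|X_{r-1}|\ge k$.

**Random data.** All the following bits are drawn uniformly and independently.

- Draw a chromosome $g$.
- For $0\le i\le r$, form a *target* $g_i$. It equals $g$ on the loci of level at most $i$ and has fresh random bits elsewhere.
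- In the general version, draw a bit $h_P$ for each path of each fan. In the reciprocal version, set $h_P=0$ instead.

**Locks.** Let $v$ have level $i$. In connection with $v$, a *defect* of $x$ is a locus where $x$ differs from $g_i$.

A path $P\in F_v$ is *open* if the number of defects on it is congruent to $h_P$ modulo 2. In the general version, it is also declared open whenever $p_t$ is not a defect. We say that $x$ *unlocks* $v$ if $x$ is correct at $v$ and every path of $F_v$ is open.

**Fitness.** Give weight $\ell-s$ to each locus $p_s$ on a path of $F_v$, and weight 1 to every other locus. All weights are positive. Let $\rho_P(x)$ be the largest $s$ such that $p_s$ is a defect, or 0 if there is none. Define the penalty
$$\pi_v(x)=(\text{total weight of the defects of }x)+2\sum_{P\in F_v}\rho_P(x).$$
Let $a_i(x)$ be the number of loci of level $i$ where $x$ is wrong. Define the score
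$$\sigma_v(x)=\bigl(i,\,-a_i(x),\,-\pi_v(x)\bigr),$$
and compare scores lexicographically. The **lock problem** is
$$f(x)=\max\{\sigma_v(x): x\text{ unlocks }v\},$$
with $f(x)=(-1,0,0)$ if $x$ unlocks no locus. The possible triples form a finite set, which we identify with a set of integers by a fixed order-preserving map.

**Lemma 7.** *For every outcome of the random data, $g$ is the unique global optimum of $f$, and $M$ is valid for $f$.*

*Proof.* Let $x$ be wrong at a locus $u$ of level $j$. We construct a repair $y$. If $x$ unlocks some locus, choose an unlocked $v$ with $f(x)=\sigma_v(x)$, and let $i$ be its level. Otherwise, put $i=-1$.

*Case 1: $j\ge i$.* Correct $u$, and flip $p_1$ on every path of $F_u$ that is not open. These changes lie in $N[u]$. Each such path had the wrong parity, so $y$ unlocks $u$.

If a flipped $p_1$ has level $j$, then its path has $t=1$. As that path was not open, $p_1$ was a defect with respect to $g_j$, so the flip corrects it. Thus $a_j(y)<a_j(x)$, and $f(y)\ge\sigma_u(y)>f(x)$.

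*Case 2: $j<i$.* Here $g_i[u]=g[u]$, so $u$ is a defect with respect to $g_i$. Also, $u\ne v$. We keep $v$ unlocked and lower $\pi_v$.

1. Suppose that $u$ is on no path of $F_v$. Flip $u$ alone. The penalty drops.
2. Suppose that $u=p_s$ on $P\in F_v$, with $s<\rho_P(x)$. Flip $p_s$ and its in-neighbor $p_{s+1}$. The parity is unchanged. If $s+1=t$, then $p_t$ was a defect, so no defect is created at $p_t$. Hence $P$ stays open. The total weight drops, and $\rho_P$ does not grow.
3. Suppose that $u=p_s$ with $s=\rho_P(x)$, in the general version. Flip $u$ alone. Afterwards $p_t$ is not a defect, so $P$ is open. The penalty drops.
4. Suppose that $u=p_s$ with $s=\rho_P(x)$, in the reciprocal version. The number of defects on $P$ is even, so $s\ge2$. Flip $p_s$ and $p_{s-1}$, which is an in-neighbor of $p_s$ by reciprocity. The parity is unchanged. The total weight grows by at most 1, while $\rho_P$ drops by at least 1. Hence the penalty drops.

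Each move corrects $u$, stays within $N[u]$, and leaves $v$ and the other paths untouched. No move creates a defect in $X_{i-1}$, so $a_i$ does not grow. Therefore $f(y)\ge\sigma_v(y)>\sigma_v(x)=f(x)$.

All repairs exist, and Proposition 1(b) completes the proof. ∎

### 4.2 Each Generation Reveals at Most One Level

We compare the true run of an algorithm with a run in which the higher levels are switched off. This style of argument is standard in lower bounds on adaptivity; see, for example, [14].

**Lemma 8.** *Let $\mathcal Y$ be a fixed family of subsets of $V$. Run any algorithm with at most $q$ evaluations in at most $r$ generations on the random lock problem. The probability that it outputs $g$, or evaluates a chromosome whose error set is in $\mathcal Y$, is at most*
$$\frac12+\frac q2\,(\ell+|\mathcal Y|)\,\theta^{k-1}.$$

*Proof.* By fixing its coins, we may assume that the algorithm is deterministic. Call $g_i$, together with the bits $h_P$ of the fans of level $i$, the *data of level $i$*. For a locus $v$ of level $i$, these data determine both $\sigma_v$ and the set of chromosomes that unlock $v$.

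Define $f_{<n}$ like $f$, but use only the loci of level less than $n$ in the maximum. Consider the *imaginary run* in which generation $n$ is answered by $f_{<n}$, for $n=1,\dots,r$.

In this run, the chromosomes of generation $n$ are determined by the data of levels at most $n-2$. Those data involve $g$ only outside $X_{n-1}$. Condition on them, and let $x$ be a chromosome of generation $n$. Call $x$ *lucky* if it unlocks a locus of level at least $n$ or if $D(x)\in\mathcal Y$.

Let $v$ have level $i\ge n$, and condition also on $g_i$ outside $X_{i-1}$. Since $X_{i-1}\subseteq X_{n-1}$, the bits of $g_i$ at $v$ and at the $k-1$ starting loci of $F_v$ remain uniform and independent. In the general version, so do the bits $h_P$ for $P\in F_v$.

Thus $x$ is correct at $v$ with probability $1/2$. In the reciprocal version, a path is open with probability $1/2$. In the general version, a path fails to be open exactly when $p_t$ is a defect and the parity differs from $h_P$, which has probability $1/4$. The events for $v$ and for the different paths are independent. Hence $x$ unlocks $v$ with probability $\theta^{k-1}/2$.

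For each $Y\in\mathcal Y$, the probability that $D(x)=Y$ is at most
$$2^{-|X_{n-1}|}\le2^{-k}\le\theta^{k-1}/2.$$
Summing over the generations, the expected number of lucky evaluations is at most $\frac q2(\ell+|\mathcal Y|)\theta^{k-1}$.

The output of the imaginary run is determined by the data of levels less than $r$. It is independent of $g$ on the nonempty set $X_r$, so it equals $g$ with probability at most $1/2$. Finally, if no evaluation in the imaginary run is lucky, all its answers agree with $f$, and the two runs coincide. The bound follows. ∎

**Theorem 9** (Generation Trade-off Theorem). *For every model $M$ and every $r\ge1$,*
$$\frac{(4/3)^{w_r(M)}}{8\ell^2}\ \le\ Q_r(\mathcal V(M))\ \le\ \ell\,2^{w_r(M)}.$$
*If $M$ is reciprocal, then also $Q_r(\mathcal V(M))\ge2^{w_r(M)}/(12\ell^2)$. If $M$ is an EG, all these bounds hold for $\mathcal E(M)$ as well.*

*Proof.* The upper bound is Theorem 6. For the lower bounds, let $\mathcal Y$ consist of the sets of at most two loci, so that $|\mathcal Y|\le\ell^2$.

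The lock problem lies in $\mathcal V(M)$ by Lemma 7. If $M$ is an EG, Theorem 3 turns it into a member of $\mathcal E(M)$ with changes only at error sets in $\mathcal Y$. An algorithm behaves identically on the two problems until it evaluates such a chromosome.

For either class, success probability $2/3$ and Lemma 8 therefore give
$$q\ \ge\ \frac{\theta^{1-k}}{3(\ell+\ell^2)}\ \ge\ \frac{\theta^{1-k}}{6\ell^2}.$$
Substitute $\theta=3/4$ or $\theta=1/2$. ∎

For example, problems whose EG is a star need at least $2^\ell/(12\ell^2)$ evaluations in one generation, but at most $4\ell$ in two. The class of problems that share the EG of LeadingOnes can be solved with polynomially many evaluations exactly when $\Omega(\ell/\log\ell)$ generations are allowed.

### 4.3 The Exact Exponent for Every Epistatic Graph

With unlimited generations, the width is attained inside one SCC, and that SCC is reciprocal. This closes the gap between $4/3$ and $2$. The following lemma makes the bound hold even when the algorithm knows which edges are strict.

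Let $G$ be an EG. For each $j$, let $f_j$ be an integer-valued problem on $C_j$ for which $G[C_j]$ is valid. Their *lexicographic product* assigns to $x$ the tuple
$$\bigl(f_1(x|_{C_1}),\dots,f_m(x|_{C_m})\bigr).$$
As before, tuples are compared lexicographically and encoded by a fixed order-preserving map.

**Lemma 10.** *Let $G$ be the marked EG of some problem. There is a family $\mathcal Y$ of at most $\ell^2$ sets, depending only on $G$, with the following property. Every lexicographic product as above can be changed, only at error sets in $\mathcal Y$, into a problem with the same optimum, no weak epistasis, and marked EG $G$.*

*Proof.* Fix a problem with marked EG $G$, and let $\Phi_0(u)$ denote its families $\Phi(u)$. For each $u$, select one member of $\Phi_0(u)$. For each non-strict edge $(u,v)$, select another member that differs from the first on whether it contains $v$. The at most $\ell$ selected sets have the same union and the same intersection as $\Phi_0(u)$.

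Let $\mathcal Y_j$ collect the sets selected for the loci of $C_j$, and let $\mathcal Y=\bigcup_j\mathcal Y_j$. Proposition 2 gives
$$Y\in\Phi_0(u)\qquad\text{for all }Y\in\mathcal Y_j\text{ and }u\in Y\cap C_j.\tag{1}$$
Hence $Y\cap C_j\subseteq N[v]$ for every $v\in Y$. Also, $C_j$ is the first SCC that $Y$ meets, so the families $\mathcal Y_j$ are disjoint.

Let $K_j=\max f_j$. Whenever $D(x)\in\mathcal Y_j$, replace the fitness of $x$ by
$$\bigl(K_1,\dots,K_{j-1},\,K_j-\tfrac12,\,0,\dots,0\bigr).$$
This raises the fitness, since $f_j(x|_{C_j})\le K_j-1$.

A chromosome that was not raised keeps the repairs supplied by the $f_j$. If $D(x)=Y\in\mathcal Y_j$ and $v\in Y$, correct $v$ and all of $Y\cap C_j$. These changes lie in $N[v]$, and the resulting tuple begins with $K_1,\dots,K_j$. This is a repair, so $G$ is valid.

Now let $u\in C_j$, and consider the chromosomes wrong at $u$. Those that were not raised have first $j$ entries lexicographically at most $(K_1,\dots,K_{j-1},K_j-1)$. Those with error sets in $\mathcal Y_i$ for $i<j$ fall short at entry $i$. No member of $\mathcal Y_i$ with $i>j$ contains $u$.

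The new family $\Phi(u)$ therefore consists of the members of $\mathcal Y_j$ that contain $u$. It includes the sets selected for $u$, and it is contained in $\Phi_0(u)$ by (1). So it has the same union and intersection as $\Phi_0(u)$, and the marked EG is $G$. Proposition 1(a) excludes weak epistasis. ∎

We can now prove the main result.

**Theorem 11** (Epistatic Width Theorem). *For every EG $G$ on $\ell$ loci,*
$$\frac{2^{w(G)}}{12\ell^2}\ \le\ Q(\mathcal E(G))\ \le\ \ell\,2^{w(G)},\qquad\text{where } w(G)=\operatorname{adm}_\infty(G^{\leftrightarrow}).$$
*The same bounds hold for the subclass of $\mathcal E(G)$ with any prescribed marking that occurs for some problem.*

*Proof.* The upper bound is Theorem 6 with $r=\ell$. It suffices to prove the lower bound for a prescribed marking. Suppose that an algorithm solves this subclass with $q$ evaluations. It uses at most $r=\max(q,\ell)$ nonempty generations.

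By Propositions 2 and 5, some SCC $C$ induces a reciprocal graph with $w_r(G[C])=w(G)$. Put the reciprocal lock problem on $C$ and OneMax on every other SCC. Form the lexicographic product, and apply Lemma 10. On the resulting problem, the algorithm succeeds with probability at least $2/3$.

An evaluation of the unchanged product can be simulated by one evaluation of the lock problem. The runs on the changed and unchanged products agree until a chromosome with error set in $\mathcal Y$ is evaluated. The error set of its restriction to $C$ then lies in $\{Y\cap C:Y\in\mathcal Y\}$, a fixed family of at most $\ell^2$ sets. Applying Lemma 8 to $G[C]$ gives
$$\frac23\le\frac12+q\,(\ell+\ell^2)\,2^{-w(G)},$$
which implies the lower bound. ∎

Following [2], we call global optima *PAC learnable* if they can be found with probability $1-\delta$ using a number of evaluations polynomial in $\ell$ and $1/\delta$. Theorems 6 and 11 give an exact criterion.

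**Corollary 12.** *Let $\mathcal G$ be any family of EGs. When the EG is given, the global optima of the problems without weak epistasis whose EGs lie in $\mathcal G$ are PAC learnable if and only if $w(G)=O(\log\ell)$ on $\mathcal G$.*

If all edges are strict, the SCCs are cliques [2], so $w=k_{SCC}$. Theorem 11 then shows that the partial enumeration of [2] is optimal up to a polynomial factor.

For general EGs, the obstruction also has a simple description. The *block number* $\beta$ of an undirected graph is the largest $b$ for which some set of at least $b$ vertices has no two members that can be separated by deleting fewer than $b$ other vertices. Weißauer [12, Theorem 3] proved that
$$\lfloor(\operatorname{adm}_\infty+1)/2\rfloor\le\beta\le\operatorname{adm}_\infty.$$
Hence a known EG leaves a class of problems hard exactly when $G^{\leftrightarrow}$ contains such inseparable sets with $b$ exceeding every constant multiple of $\log\ell$. These sets play the part of building blocks, although no two of their loci need be epistatic to each other.

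## 5 Conclusion

This paper determined, up to polynomial factors, the number of evaluations needed when the EG is known. The upper and lower bounds are the two sides of Menger's theorem. A small separator gives a short enumeration (Theorem 4), and a large fan gives a lock that is hard to open (Lemmas 7 and 8). Table 2 collects the results.

**Table 2.** Bounds on the number of evaluations. The optimum is unique throughout, and the rows about EGs assume no weak epistasis.

| Given | Generations | Lower bound | Upper bound |
|---|---|---|---|
| Any EG, with or without marking | unlimited | $2^{w}/(12\ell^2)$ | $\ell\,2^{w}$ |
| Reciprocal EG or reciprocal valid model | $r$ | $2^{w_r}/(12\ell^2)$ | $\ell\,2^{w_r}$ |
| Any EG or valid model | $r$ | $(4/3)^{w_r}/(8\ell^2)$ | $\ell\,2^{w_r}$ |

Two questions remain. The first is the correct base in the last row. Our proof obtains base 2 by moving the last defect on a path backward, which a one-way edge does not allow. The second concerns restricted fitness functions. The lower bounds are worst-case over all problems with the given graph, and additional structure, such as a sum of small subfunctions, can make a problem cheaper. It would be useful to know how that structure combines with the epistatic width.
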